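# Fastest Mixing Near-Optimal Policies in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** An asymptotically optimal policy for active exploration in a Markov decision process (MDP) may mix arbitrarily slowly. Tarbouriech and Lazaric (2019) proposed a heuristic that gives up some asymptotic accuracy in exchange for faster mixing. We determine how much any such procedure can gain in the worst case. In an MDP of diameter $D$, giving up a fraction $\epsilon$ yields a stationary policy that reaches a prescribed state from everywhere in expected time $2D^2/\epsilon$, and the constant 2 is optimal. The best spectral gap that can be guaranteed is of order $\epsilon/D^2$ in lazy MDPs, but only $\epsilon/D^4$ in aperiodic deterministic ones. The mixing time is of order $D^2/\epsilon$ in lazy reversible MDPs. Without reversibility, no bound of the form $f(D)/\epsilon$ exists: we construct lazy MDPs in which every $\epsilon$-optimal stationary policy needs $\Omega\big((D^2/\epsilon)\log\log(1/\epsilon)\big)$ steps to mix.

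## 1 Introduction

*Mixing* links the long-run value of a stationary policy to its behavior on a finite budget. In the active exploration problem of Tarbouriech and Lazaric (2019), henceforth TL, an agent moves through a known MDP to estimate a mean at every state. The best long-run visit frequencies solve a convex program, but the policy that realizes them may stay in one region for the whole budget. TL therefore introduce a faster-mixing heuristic (FMH), which lets the stationary distribution deviate from the optimum in order to enlarge the spectral gap. Its guarantee (their Lem. 3) still depends on $\gamma_{\min}$, the gap of the *slowest* policy.

In this paper, we ask how fast a stationary policy can mix if its asymptotic loss must be within a factor $1/(1-\epsilon)$ of the optimum. The worst case over MDPs of diameter $D$ is as follows.

| Quantity | Class of MDPs | Best possible order |
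|---|---|---|
| Error in expected visit counts | communicating | $D^2/\epsilon$ |
| Inverse spectral gap | lazy | $D^2/\epsilon$ |
| Mixing time | lazy, reversible | $D^2/\epsilon$ |
| Inverse spectral gap | deterministic, aperiodic, girth $\le g$ | $g^2D^2/\epsilon$, up to $D^4/\epsilon$ |
| Mixing time | lazy | between $\frac{D^2}{\epsilon}\log\log\frac1\epsilon$ and $\frac{D^2}{\epsilon}\log\frac D\epsilon$ |

The last two lower bounds hold when $\epsilon$ is small in terms of $D$.

Our contributions are the following: **1)** we give a fixed-point construction whose guarantees do not depend on the number of states or on $\gamma_{\min}$, and show that it is optimal; **2)** we find the order of the best spectral gap in deterministic MDPs, where a fourth power of $D$ appears; **3)** we show that dropping TL's reversibility assumption changes how the mixing time depends on $\epsilon$.

**Related work.** Boyd et al. (2004) introduced the fastest mixing Markov chain with a prescribed stationary distribution. Lau et al. (2022) bound its mixing time on directed graphs through vertex expansion. The closest work is by Olesker-Taylor and Zanetti (2021), from whom we take the multiplicative notion of slack and the idea of superimposing a small flow through a root. For reversible chains on undirected graphs they obtain a gap of $\epsilon/(12D^2)$, and hence a mixing time, in uniform distance, with an extra factor logarithmic in the smallest stationary probability. Their weighted search tree needs edges that can be crossed at will in both directions, which an MDP does not offer. Thm. 1 covers all communicating MDPs and needs no such factor in total variation in the reversible case. Thms. 2 and 3 exhibit obstacles that do not occur in their setting.

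Memory changes the problem: see Jung et al. (2010) for lifted chains and Cheung (2019) for non-stationary policies. Shen (1995) bounds the exponent of a primitive digraph by $D^2+1$, which concerns the support of the powers of a kernel rather than their convergence. The conditioning step in Thm. 3 is adapted from parallel repetition (Raz, 1998) and correlation rounding (Raghavendra and Tan, 2012).

## 2 Preliminaries

**Active exploration in MDPs.** We consider a finite MDP with $S\ge2$ states and kernel $p(s'|s,a)$. Let $\tau_s$ be the first time $t\ge0$ with $s_t=s$. We only assume that the MDP is communicating, i.e., that its diameter $D=\max_{s,s'}\min_\pi\mathbb E^\pi_s[\tau_{s'}]$ is finite.

Let $\Lambda$ be the set of distributions $\lambda$ on state-action pairs such that, for all $s$,
$$\eta_\lambda(s):=\sum_a\lambda(s,a)=\sum_{s',a}\lambda(s',a)p(s|s',a).$$
Given variances $\sigma^2(s)$, the asymptotic loss of TL and its optimum are
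$$\mathcal L(\eta)=\frac1S\sum_s\frac{\sigma^2(s)}{\eta(s)},\qquad\mathcal L^\star=\min_{\lambda\in\Lambda}\mathcal L(\eta_\lambda),$$
with $0/0=0$.

A *policy* $\pi$ is a stationary randomized policy whose chain $P_\pi$ has a unique stationary distribution $\eta_\pi$. We write $\lambda_\pi(s,a)=\eta_\pi(s)\pi(a|s)$. Every strictly positive $\lambda\in\Lambda$ equals $\lambda_\pi$ for the policy $\pi(a|s)=\lambda(s,a)/\eta_\lambda(s)$, whose chain is irreducible.

A policy is *$\epsilon$-optimal* if $\mathcal L(\eta_\pi)\le\mathcal L^\star/(1-\epsilon)$. It is *$\epsilon$-faithful* to a target $\lambda^\star\in\Lambda$ if $\lambda_\pi\ge(1-\epsilon)\lambda^\star$ entrywise. Faithfulness to an optimal target implies $\epsilon$-optimality. Our upper bounds give faithful policies for any target and any $\epsilon\in(0,1/2]$. Our lower bounds apply to all $\epsilon$-optimal policies.

An MDP is *lazy* if $p(s|s,a)\ge1/2$ for all $s,a$. It is *reversible* if every irreducible $P_\pi$ satisfies detailed balance. A deterministic MDP is a directed graph. It is *aperiodic* if its cycle lengths have greatest common divisor 1, and its *girth* $g\le D+1$ is its smallest cycle length.

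**Technical tools.** We use three measures of mixing.

- The *counting error* is $b_\pi=\sup_{n,s,U}\big|\sum_{t<n}P_\pi^t(s,U)-n\eta_\pi(U)\big|$, where $U$ ranges over sets of states. It controls expected visit counts, as in TL's Prop. 1.
- The *spectral gap* $\gamma_\pi$ is one minus the largest modulus of an eigenvalue of $P_\pi$, after one copy of the eigenvalue 1 is removed.
- The *mixing time* $t_{\rm mix}(\pi)$ is the first $t$ with $|P_\pi^t(s,U)-\eta_\pi(U)|\le1/4$ for all $s$ and $U$.

For $\lambda\in\Lambda$, a complex number $\omega$ of modulus one and a complex function $f$, we define the energy
$$\mathcal E^\omega_\lambda(f)=\frac12\sum_{s,a,s'}\lambda(s,a)p(s'|s,a)\,|f(s')-\omega f(s)|^2.$$
It is linear in $\lambda$, and $\mathcal E_\lambda:=\mathcal E^1_\lambda$ is the usual Dirichlet form. With norms and inner products taken in $L^2(\eta_\pi)$,
$$\mathcal E^\omega_{\lambda_\pi}(f)=\|f\|^2-\mathrm{Re}\big(\bar\omega\langle P_\pi f,f\rangle\big).\tag{1}$$

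Finally, $e(x)$ is the point of the unit circle at $x$ turns from 1, and $|x|_{\mathbb T}$ is the distance from $x$ to $\mathbb Z$. We use $4|x|_{\mathbb T}\le|1-e(x)|\le6.3|x|_{\mathbb T}$ and $1-\mathrm{Re}\,e(x)\le19.8x^2$.

## 3 The Diameter Bound

### 3.1 Round Trips

Fix a root state $r$. The *round trip* to $s\ne r$ goes from $r$ to $s$ and back, each time with a fastest strategy. Its expected duration is $\ell_s\le2D$. Let $\kappa_s(x,a)$ be the expected number of uses of $(x,a)$ during the trip, divided by $\ell_s$. The trip is closed, so $\kappa_s\in\Lambda$. We let $\kappa_r$ be any one of these flows, and we set $\kappa[\mu]=\sum_s\mu(s)\kappa_s$ for a distribution $\mu$ on states.

The first lemma is a path bound in the style of Diaconis and Stroock (1991).

**Lemma 1.** *For all $s$ and $f$, $|f(s)-f(r)|^2\le2D^2\mathcal E_{\kappa_s}(f)$.*

We spend the slack on round trips. A stationary policy forgets which trip it is on, so a trip that helps one state may slow down another. We therefore let the destinations depend on the resulting policy.

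**Lemma 2.** *Let $\lambda^0\in\Lambda$ be strictly positive, and let $\epsilon_1,\epsilon_2\ge0$ with $\epsilon_1+\epsilon_2<1$. There are a distribution $\mu$ and a solution $\lambda\in\Lambda$ of*
$$\lambda=(1-\epsilon_1-\epsilon_2)\lambda^0+\epsilon_1\kappa[\mu]+\epsilon_2\kappa[\eta_\lambda]\tag{2}$$
*whose policy satisfies*
$$\epsilon_1\max_s\mathbb E_s[\tau_r]\le2D^2,\qquad\epsilon_2\|f-f(r)\|^2\le2D^2\mathcal E_\lambda(f)\ \text{ for all }f.$$

### 3.2 Matching Bounds

**Theorem 1.** *Each of the following is achieved by some $\epsilon$-faithful policy.*

1. *In any communicating MDP and for any prescribed $r$: $\max_s\mathbb E_s[\tau_r]\le2D^2/\epsilon$ and $b_\pi\le2D^2/\epsilon$.*
2. *In a lazy MDP: $\gamma_\pi\ge\epsilon/(4D^2)$.*
3. *In a lazy reversible MDP: $t_{\rm mix}(\pi)\le34D^2/\epsilon$.*

**Sketch of the proof.** Let $h(s)=\mathbb E_s[\tau_r]$ and $M=\max h$. In any chain, the energy of $h$ is at most $M$. A fixed point sends all trips to maximizers of $h$, which makes the energy at least $\epsilon M^2/(2D^2)$. Comparing the two gives the bound. Full proofs for this section are in App. B.

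The lower bounds stretch the three-state example of TL. The *path MDP* has states $0,\dots,d$ with $d\ge2$ and actions left and right, where a move off an end stays in place. Its diameter is $d$. In the *lazy version* of an MDP, the chosen move is executed with probability $1/2$, and otherwise nothing happens. This doubles the diameter.

**Proposition 1.** *Let $\epsilon\in(0,1)$.*

1. *On the lazy path with variance 1 at both ends and 0 elsewhere, every $\epsilon$-optimal policy has*
$$4t_{\rm mix}(\pi)\ge2b_\pi\ge\frac1{\gamma_\pi}\ge\frac{(1-\epsilon)D^2}{16\epsilon}.$$
2. *On the path with variance 1 at $d$ and 0 elsewhere, every $\epsilon$-optimal policy has $\mathbb E_d[\tau_0]\ge2(1-\epsilon)(D-1)^2/\epsilon$.*

By part 2, the constant in the hitting-time bound of Thm. 1 cannot be lowered.

**Remark (consequences for FMH).** FMH is derived from the proxy $\mathcal L(\eta_\pi)+\rho/\gamma_\pi$, where $\rho=S/n$ and $n$ is the budget. In a lazy MDP, Thm. 1 with $\epsilon=D\sqrt{\rho/\mathcal L^\star}\le1/2$ makes this proxy at most $\mathcal L^\star+6D\sqrt{\rho\mathcal L^\star}$. On the lazy path, Prop. 1 and the AM-GM inequality show that no policy goes below $\mathcal L^\star+\frac12D\sqrt{\rho\mathcal L^\star}$. On the same instance, the slack of order $1/n$ suggested by TL forces $1/\gamma_\pi=\Omega(nD^2)$.

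**Remark (computation).** For $\epsilon_1=0$, equation (2) is a linear system. For a strictly positive target, the policy in part 2 of Thm. 1 is thus obtained from shortest-path problems and one linear solve.

## 4 The Clock Issue

A chain can reach the root quickly and still mix slowly, because its position may record how much time has passed. We now construct MDPs in which erasing this record is expensive.

Let $L\ge2$ and $J\subseteq\mathbb Z_L$. For each *position* $x\in\mathbb Z_L$, the *belt MDP* $\mathcal B(L,J)$ has a belt state $x$ of variance 1 and a side state $x'$ of variance 0. At $x$, the agent either rides to $x+1$, or picks a jump $j\in J$ and moves to $(x+1+j)'$. From $x'$, every action leads to $x+1$. Thus
$$\text{displacement}=\text{number of moves}+\text{sum of jumps}\pmod L.\tag{3}$$
Jumps make the diameter small, but each one wastes a sample.

**Lemma 3.** *Let $\epsilon\le1/L$, and let $\pi$ be $\epsilon$-optimal in $\mathcal B(L,J)$ or in its lazy version. Every set $X$ of belt states has $\eta_\pi(X)\ge(1-\epsilon)(|X|/L)^2$. Moreover, with sums over belt states $x$ and jumps $j\in J$,*
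$$\sum_{x,j}\eta_\pi(x)\pi(j|x)\le\epsilon,\qquad\Theta:=\sum_{x,j}\pi(j|x)\le4L\epsilon.$$

**Spectral gap.** Aperiodicity alone guarantees nothing in stochastic MDPs, as two states that swap with probability close to one show. In deterministic MDPs the answer depends on the girth.

**Theorem 2.**

1. *Every aperiodic deterministic MDP has an $\epsilon$-faithful policy with $\gamma_\pi\ge\epsilon/(128g^2D^2)$.*
2. *Let $d\ge2$ be a power of two and let $1\le m\le d$ be an integer. There is an aperiodic deterministic MDP with two actions, $g\le3m$ and $D\le5d$, in which, for all small enough $\epsilon$, every $\epsilon$-optimal policy has $\gamma_\pi\le80\epsilon/(m^2d^2)$.*

Taking $m=d$ gives the worst-case order $\epsilon/D^4$. The proof is in App. C.

**Mixing time.** Laziness restores a gap of order $\epsilon/D^2$, but not the corresponding mixing time.

**Theorem 3.**

1. *Every lazy MDP has an $\epsilon$-faithful policy with $t_{\rm mix}(\pi)=O\big(\frac{D^2}\epsilon\log\min\{S,D/\epsilon\}\big)$, with an absolute constant.*
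2. *For every integer $d\ge7$ and all $\epsilon\le\epsilon_0(d)$, there is a lazy MDP with $D\le5d$ and $S\le1/\epsilon$ in which every $\epsilon$-optimal policy has*
$$t_{\rm mix}(\pi)\ge10^{-4}\,\frac{d^2}\epsilon\log\log\frac1\epsilon.$$

**Sketch of the proof.** We build a belt whose coarse position consists of residues modulo $k$ primes. One jump can turn every residue, separately, by about a fraction $1/d$ of its circle, so $d$ jumps reach any position. A near-optimal policy completes many laps between jumps, so its jumps are almost i.i.d. We show that, whatever their law, order $d^2\log k$ of them are needed to randomize all residues together. The full proof is in App. D.

**Remark (assumptions).** The lower bounds of Prop. 1 and Thm. 3 persist when all variances are positive and every stationary policy is ergodic, as in TL's Asm. 2 (App. A).

## 5 Conclusion and Extensions

We determined how much mixing a given loss of asymptotic accuracy can buy, and showed that the answer depends on laziness and reversibility. Two questions remain: *(1)* The bounds in Thm. 3 do not match, and we do not know the true factor between $\log\log(1/\epsilon)$ and $\log(1/\epsilon)$. *(2)* The hitting-time and mixing-time upper bounds use a fixed-point theorem, and we do not know whether their policies can be computed in polynomial time.

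## A Relaxing assumptions

Suppose that kernels $P_\zeta$ and their stationary distributions converge to $P$ and $\eta$. Then $\eta$ is stationary for $P$. Any common finite upper bound on $\max_s\mathbb E_s[\tau_r]$, $b$, $1/\gamma$ or $t_{\rm mix}$ passes to the limit, by Fatou's lemma and the continuity of matrix powers and eigenvalues. Each such bound also forces $\eta$ to be the only stationary distribution of $P$.

**Targets with zero entries.** The uniform policy has a strictly positive flow $\lambda_{\rm unif}$. Apply an upper bound to the target $(1-\zeta)\lambda^\star+\zeta\lambda_{\rm unif}$, and take a convergent subsequence of policies and stationary distributions as $\zeta\to0$. The limit is $\epsilon$-faithful to $\lambda^\star$ and satisfies the same bound. We may therefore assume below that $\lambda^\star$ is strictly positive.

**Ergodic instances.** In Prop. 1 and Thm. 3, add $\zeta$ to all variances and replace $p$ by $(1-\zeta)p+\zeta K$, where $K$ is a fixed lazy irreducible kernel. On the path, take $K$ nearest-neighbor, which preserves reversibility. All stationary policies are then ergodic.

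As $\zeta\to0$, the upper limits of the diameter and of the optimal loss are at most $D$ and $\mathcal L^\star$. For the loss, use a fixed irreducible policy whose loss is close to $\mathcal L^\star$. If $\epsilon$-optimal policies beat one of the lower bounds by a factor 2 for arbitrarily small $\zeta$, a limit point would contradict that bound in the original MDP.

## B Proofs

**Proof of Lemma 1.** Let $s\ne r$. The increments $|f(s_{t+1})-f(s_t)|$ along the round trip sum to at least $2|f(s)-f(r)|$. Taking expectations and dividing by $\ell_s\le2D$ gives
$$\sum_{x,a,y}\kappa_s(x,a)p(y|x,a)\,|f(y)-f(x)|\ge|f(s)-f(r)|/D.$$
By Jensen's inequality, the square of the left side is at most $2\mathcal E_{\kappa_s}(f)$. ∎

**Proof of Lemma 2.** For fixed $\mu$, the right side of (2) is an $\epsilon_2$-contraction of $\Lambda$ in $\ell_1$. So (2) has a unique solution $\lambda_\mu$, which is strictly positive and continuous in $\mu$. Its chain is irreducible, and $h_\mu(s)=\mathbb E_s[\tau_r]$ is continuous in $\mu$.

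Map $\mu$ to the set of distributions supported on the maximizers of $h_\mu$. This map has nonempty convex values and a closed graph. By Kakutani's theorem, some $\mu$ belongs to its own image. Fix it, and write $\lambda=\lambda_\mu$, $h=h_\mu$ and $M=\max h$.

We have $h(r)=0$, and $h-Ph=1$ away from $r$. By (1) and Lem. 1,
$$M\ge\sum_s\eta_\lambda(s)h(s)=\mathcal E_\lambda(h)\ge\epsilon_1\sum_s\mu(s)\mathcal E_{\kappa_s}(h)\ge\frac{\epsilon_1M^2}{2D^2}.$$
This is the first claim. The second follows by averaging Lem. 1 over $s\sim\eta_\lambda$ and using $\lambda\ge\epsilon_2\kappa[\eta_\lambda]$. ∎

**Proof of Theorem 1.** *Part 1.* Apply Lem. 2 with $\lambda^0=\lambda^\star$ and $(\epsilon_1,\epsilon_2)=(\epsilon,0)$, so that $M\le2D^2/\epsilon$. For a set $U$, let
$$u(s)=\mathbb E_s\sum_{t<\tau_r}\big(\mathbb 1_U(s_t)-\eta(U)\big).$$
Then $u-Pu=\mathbb 1_U-\eta(U)$ away from $r$. This also holds at $r$, since both sides have $\eta$-mean zero and $\eta(r)>0$. Hence
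$$\sum_{t<n}P^t(s,U)-n\eta(U)=u(s)-P^nu(s).\tag{4}$$
The values of $u$ lie in $[-\eta(U)M,(1-\eta(U))M]$, so $b_\pi\le M$.

*Part 2.* A lazy chain is $P=(I+K)/2$, where $K$ is a contraction of $L^2(\eta)$. Therefore $\|Pf\|^2\le\mathrm{Re}\langle Pf,f\rangle=\|f\|^2-\mathcal E_\lambda(f)$. If $f$ has mean zero, then $\|f\|\le\|f-f(r)\|$, and Lem. 2 gives
$$\|Pf\|\le\Big(1-\frac{\epsilon_2}{4D^2}\Big)\|f\|.\tag{5}$$
Take $(\epsilon_1,\epsilon_2)=(0,\epsilon)$.

*Part 3.* We use the policy of part 1 and a standard argument (Levin and Peres, 2017, Ch. 10). For $U=\{r\}$ we have $u=-\eta(r)h$, so (4) gives $\sum_{t<n}(P^t(r,r)/\eta(r)-1)\le M$. The terms are nonincreasing, because the chain is reversible with nonnegative eigenvalues. Thus
$$\|P^t(r,\cdot)/\eta-1\|^2=P^{2t}(r,r)/\eta(r)-1\le M/(2t).$$
Started from $r$, the chain is therefore within $1/8$ of $\eta$ in total variation for all $t\ge8M$. From any state, it reaches $r$ by time $\lceil8M\rceil$ with probability at least $7/8$. So $t_{\rm mix}\le2\lceil8M\rceil\le34D^2/\epsilon$. ∎

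**Proof of Proposition 1.** *Part 1.* Here $S\mathcal L^\star=4$, so $1/\eta(0)+1/\eta(d)\le4/(1-\epsilon)$. The interior then has mass at most $\epsilon$. Both ends are recurrent, so the chain is an irreducible birth-death chain.

Let $c_i=\eta(i-1)P(i-1,i)=\eta(i)P(i,i-1)$. For interior $i$ we have $c_i+c_{i+1}\le\eta(i)$. The function $f(i)=i$ therefore has energy $\sum_ic_i\le\epsilon$. Its variance is at least
$$\min_z\big\{\eta(0)z^2+\eta(d)(d-z)^2\big\}=\frac{d^2}{1/\eta(0)+1/\eta(d)}\ge\frac{(1-\epsilon)d^2}4.$$
The variational formula for the second eigenvalue and $D=2d$ give the bound on $\gamma_\pi$.

By laziness, $1-\gamma_\pi$ is an eigenvalue. Take a mean-zero eigenfunction $v$ with $v(s)=\max|v|=1$. Then $\sum_{t<n}(1-\gamma_\pi)^t=\sum_{t<n}P^tv(s)\le2b_\pi$ for all $n$, so $1/\gamma_\pi\le2b_\pi$. Finally, the total variation distance after $l\,t_{\rm mix}$ steps is at most $2^{-l}$. Summing over time gives $b_\pi\le2t_{\rm mix}$.

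*Part 2.* Now $\eta(d)\ge1-\epsilon$. We may assume that the chain is irreducible, since otherwise $\mathbb E_d[\tau_0]=\infty$. Adding $c_1\le\eta(0)$ to the interior inequalities gives $2\sum_{i<d}c_i\le\epsilon$. The birth-death hitting-time formula and Cauchy-Schwarz give
$$\mathbb E_d[\tau_0]=\sum_{i=1}^d\frac{\eta(\{i,\dots,d\})}{c_i}\ge\frac{2(1-\epsilon)(d-1)^2}{\epsilon}.\qquad∎$$

**Proof of Lemma 3.** Always riding shows that $S\mathcal L^\star\le L^2$. Hence $\sum_x1/\eta(x)\le L^2/(1-\epsilon)$, and Cauchy-Schwarz gives the bound on $\eta(X)$. In particular, the side states have mass at most $\epsilon$. By stationarity, this mass equals $\sum_{x,j}\eta(x)\pi(j|x)$.

Applying Cauchy-Schwarz to the belt states other than $x$ gives
$$\frac1{\eta(x)}\le\frac{L^2}{1-\epsilon}-(L-1)^2\le2L+2\epsilon L^2\le4L.$$
So $\Theta\le4L\epsilon$. ∎

## C Proof of Thm. 2

### C.1 Upper bound

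**Step 1 (the policy).** Choose $r$ on a cycle of length $g$, and let $d_s$ be the distance from $r$ to $s$.

For each prime $q\mid g$, there is a closed walk through $r$ whose length $n_q\le2D+1\le3D$ is not divisible by $q$. Suppose not. For an arc $s\to s'$, compare the walks $r\leadsto s\to s'\leadsto r$ and $r\leadsto s'\leadsto r$ made of shortest paths. This gives $d_{s'}\equiv d_s+1\pmod q$ on every arc, which contradicts aperiodicity.

Let $\psi_0,\psi_q\in\Lambda$ be the state-action frequencies of the cycle and of these walks. Write $g=\prod_qq^{v_q}$ and set $w_q=v_q\log q/\log g$. Let $\psi=\sum_qw_q\psi_q$, or $\psi=\psi_0$ if $g=1$. Lem. 2 with $(\epsilon_1,\epsilon_2)=(0,\epsilon/2)$ provides
$$\lambda=(1-\epsilon)\lambda^\star+\tfrac\epsilon4\psi_0+\tfrac\epsilon4\psi+\tfrac\epsilon2\kappa[\eta_\lambda].$$

Let $Pf=(1-\delta)\omega f$, where $\|f\|=1$, $\delta\in[0,1]$, $\omega=e(\theta)$, and the eigenvalue is not 1. Then $f$ has mean zero, and (1) gives $\mathcal E^\omega_\lambda(f)=\delta$. Assume for contradiction that $\delta<\epsilon/(128g^2D^2)$.

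**Step 2 (the shape of $f$).** Telescope the increments $f(s_{t+1})-\omega f(s_t)$ along the outward part of the round trip to $s$. By Cauchy-Schwarz,
$$|f(s)-\omega^{d_s}f(r)|^2\le D\cdot2\ell_s\mathcal E^\omega_{\kappa_s}(f)\le4D^2\mathcal E^\omega_{\kappa_s}(f).$$
Averaging over $\eta$ gives
$$\sum_s\eta(s)|f(s)-\omega^{d_s}f(r)|^2\le8D^2\delta/\epsilon\le1/16.$$
Hence $|f(r)|\ge3/4$. Since $f$ has mean zero, $|\sum_s\eta(s)\omega^{d_s}|\le1/3$. Therefore $D|1-\omega|\ge2/3$, and $|\theta|_{\mathbb T}>1/(10D)$.

The same telescoping around a closed walk through $r$, with length $n$ and frequencies $\phi$, gives
$$\mathcal E^\omega_\phi(f)\ge\frac{|1-\omega^n|^2|f(r)|^2}{2n^2}\ge\frac{4|n\theta|_{\mathbb T}^2}{n^2}.\tag{6}$$

**Step 3 (two cases).** Write $\theta=u/g+\beta$, with $u$ an integer and $|\beta|\le1/(2g)$.

If $|\beta|\ge1/(10gD)$, then (6) for $\psi_0$ gives $\delta\ge\epsilon\beta^2\ge\epsilon/(100g^2D^2)$, a contradiction.

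Otherwise $u/g$ is not an integer, by Step 2. Let $m\ge2$ be its reduced denominator, which divides $g$. For each prime $q\mid m$, the number $n_qu/g$ is not an integer, so
$$|n_q\theta|_{\mathbb T}\ge\frac1m-\frac3{10g}\ge\frac{0.7}m.$$
Also $\sum_{q\mid m}w_q\ge\log m/\log g\ge m^2/g^2$, because $(\log x)/x^2$ decreases for $x\ge2$. Then (6) gives
$$\delta\ge\frac\epsilon4\cdot\frac{m^2}{g^2}\cdot\frac{4(0.7/m)^2}{9D^2}>\frac\epsilon{19g^2D^2},$$
again a contradiction. ∎

### C.2 Lower bound

Take $\mathcal B(L,\{d\})$ with $L=m(d+2)+1$. A jump followed by the return to the belt takes two moves and advances the position by $d+2$. Any displacement needs at most $m$ jumps and $d+1$ rides. Allowing side states as endpoints gives $D\le2m+d+3\le5d$.

A walk with $m$ jumps and one ride is closed and has length $2m+1$, so $g\le3m$. This length is coprime to $L=md+(2m+1)$, so the MDP is aperiodic.

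Let $P_0$ be the kernel of always riding. Since $L$ is odd, there is an $L$-th root of unity $\omega\ne1$ with $\omega^d=e(1/L)$. It is a simple eigenvalue of $P_0$. Its right eigenvector is $f(x)=f(x')=\omega^x$, and its left eigenvector is $\varphi(x)=\omega^{-x}/L$, $\varphi(x')=0$. They satisfy $\varphi f=1$.

Fix $L$ and let $\epsilon\to0$. By Lem. 3, $P_\pi-P_0=O(\epsilon)$ uniformly over $\epsilon$-optimal policies. First-order perturbation of a simple eigenvalue shows that $P_\pi$ has the eigenvalue
$$\omega+\varphi(P_\pi-P_0)f+O(\epsilon^2)=\omega\Big(1-\frac\Theta L\big(1-e(1/L)\big)\Big)+O(\epsilon^2).$$
Since $\Theta/L\le4\epsilon$, its modulus is at least $1-79.2\,\epsilon/L^2-O(\epsilon^2)$. The claim follows from $L\ge md$. ∎

## D Proof of Thm. 3

### D.1 Upper bound

Choose $r$ with $\eta_{\lambda^\star}(r)\ge1/S$, and apply Lem. 2 with $\lambda^0=\lambda^\star$ and $\epsilon_1=\epsilon_2=\epsilon/2$. Every round trip visits $r$, so $\eta(r)\ge\max\{1/(2S),\epsilon/(4D)\}$.

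From any state, $r$ is reached within $\lceil32D^2/\epsilon\rceil$ steps with probability at least $7/8$. By (5), for every set $U$,
$$|P^t(r,U)-\eta(U)|\le\eta(r)^{-1/2}\exp\big(-t\epsilon/(8D^2)\big).$$
This is at most $1/8$ once $t\ge(8D^2/\epsilon)\log\big(8/\sqrt{\eta(r)}\big)$. Adding the two times proves the bound. ∎

### D.2 Sums of independent jumps

Fix $d\ge7$. All limits below are as $\epsilon\to0$, uniformly over policies and over the laws of the jumps. Set
$$k=\big\lfloor\sqrt{\log(1/\epsilon)}\big\rfloor,\qquad N=\lfloor d^2\log k/400\rfloor.$$
Let $q_1,\dots,q_k$ be the $k$ smallest primes above $d$, and let $Q=\prod_iq_i$. For small $\epsilon$, we have $q_i\le k^2$ and $Q\le k^{2k}\le\epsilon^{-1/6}$. Define
$$C=\big\{z\in\mathbb Z_Q:\ z\bmod q_i\in\{0,\dots,\lceil q_i/d\rceil\}\text{ for all }i\big\}.$$
By the Chinese remainder theorem, every element of $\mathbb Z_Q$ is a sum of $d$ elements of $C$. Sums of many more independent elements are nevertheless concentrated on a small set.

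**Lemma 4.** *Let $\epsilon$ be small enough and $n\le N$. Let $Z_1,\dots,Z_n$ be independent with arbitrary laws on $C$. There is a set $E_n$ of at most $Q\exp(-\sqrt k)$ elements that contains $Z=Z_1+\dots+Z_n$ with probability at least $1-1/k$.*

**Proof.** Let $E_n$ be the set of values that $Z$ takes with probability above $\exp(\sqrt k)/Q$. It has the required size. Suppose that $\mathbb P(Z\notin E_n)>1/k$, and let $\widetilde{\mathbb P}=\mathbb P(\cdot\mid Z\notin E_n)$. Then
$$\mathrm{KL}(\widetilde{\mathbb P}\,\|\,\mathbb P)\le\log k,\qquad\widetilde{\mathbb P}(Z=z)\le k\exp(\sqrt k)/Q\ \text{ for all }z.\tag{7}$$

*Choosing residues to reveal.* For $R\subseteq\{1,\dots,k\}$, let $Y_R=(Z_u\bmod q_i)_{u\le n,\,i\in R}$. Let $K(R)\le\log k$ be the divergence of the law of $Y_R$ under $\widetilde{\mathbb P}$ from its law under $\mathbb P$.

Start from $R=\emptyset$, and keep adding an index as long as one increases $K$ by more than $(\log k)/\sqrt k$. This stops with $|R|\le\sqrt k$. By the chain rule, for every $i$,
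$$\widetilde{\mathbb E}\Big[\mathrm{KL}\big(\widetilde{\mathbb P}(Y_{\{i\}}\in\cdot\mid Y_R)\,\big\|\,\mathbb P(Y_{\{i\}}\in\cdot\mid Y_R)\big)\Big]\le\frac{\log k}{\sqrt k}.\tag{8}$$

*Every residue stays biased.* Let $\chi_i(z)=e(z/q_i)$. On $C$, its values lie in an arc of at most $2/d$ turns. Under any law on $C$, its mean thus has modulus at least $\mathrm{Re}\,e(1/d)\ge\exp(-40/d^2)$.

Under $\mathbb P$, the $Z_u$ remain independent given $Y_R$. Hence
$$\big|\mathbb E[\chi_i(Z)\mid Y_R=y]\big|\ge\exp(-40N/d^2)\ge k^{-1/10}.$$
Choose $w_i(y)$ of modulus one so that $w_i(y)\,\mathbb E[\chi_i(Z)\mid Y_R=y]$ is positive, and set
$$W_y(z)=\sum_{i=1}^k\mathrm{Re}\big(w_i(y)\chi_i(z)\big).$$
Since $\chi_i(Z)$ is a function of $Y_{\{i\}}$, (8) and the inequalities of Pinsker and Jensen give
$$\widetilde{\mathbb E}[W_{Y_R}(Z)]\ge k\Big(k^{-1/10}-\sqrt{2\log k}\;k^{-1/4}\Big)\ge\tfrac12k^{0.9}.\tag{9}$$

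*A well-spread variable cannot be this biased.* For fixed $y$ and uniform $z$, $W_y(z)$ is a sum of $k$ independent centered terms in $[-1,1]$. By Hoeffding's inequality, it exceeds $k^{0.8}$ with probability at most $\exp(-k^{0.6}/2)$.

There are at most $k^{2N\sqrt k}$ values of $y$, and $N=O(\log k)$. By (7) and a union bound,
$$\widetilde{\mathbb P}\Big(\max_yW_y(Z)>k^{0.8}\Big)\le k^{1+2N\sqrt k}\exp\big(\sqrt k-k^{0.6}/2\big)\le\frac1k.$$
Since $W_y\le k$, we obtain $\widetilde{\mathbb E}[W_{Y_R}(Z)]\le k^{0.8}+1$. This contradicts (9). ∎

### D.3 Core of the lower bound

**Step 1 (the instance).** Let $B=\lceil\epsilon^{-2/3}\rceil$, $L=BQ$ and
$$J=\{Bz+v:\ z\in C,\ 0\le v<B\}\subseteq\mathbb Z_L.$$
Take the lazy version of $\mathcal B(L,J)$. We have $L\le2\epsilon^{-5/6}$, so $S=2L\le1/\epsilon$ and Lem. 3 applies.

Every element of $\mathbb Z_L$ is a sum of $d$ elements of $J$. By (3), any two belt states are therefore joined by $2d$ moves. Including side states and laziness gives $D\le2(2d+2)\le5d$.

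Fix an $\epsilon$-optimal policy $\pi$, and start its chain from $\eta=\eta_\pi$.

**Step 2 (the jumps are almost independent).** By Lem. 3, $\Theta\le8\epsilon^{1/6}$. If $\Theta=0$ there are no jumps, and only $E_0=\{0\}$ is needed below. Otherwise, let $\nu(j)=\sum_x\pi(j|x)/\Theta$.

A full lap contains no jump with some probability $\alpha\ge1-\Theta$. Start from any state and sum over the number of completed laps. The probability that the next jump is $j$, taken at $x$, is at least
$$\pi(j|x)\,\frac{\alpha}{1-\alpha}\ge(1-\Theta)\,\frac{\pi(j|x)}\Theta.$$
So each jump, given the earlier ones, has law at least $(1-\Theta)\nu$. The first $N$ jumps can thus be coupled with i.i.d. draws $BZ_u+v_u$ from $\nu$, with failure probability at most $N\Theta=o(1)$.

By Lem. 4 and a union bound, $Z_1+\dots+Z_n\in E_n$ for all $n\le N$ simultaneously, except with probability $(N+1)/k=o(1)$.

**Step 3 (the position is still predictable).** Let $t=\lfloor N/(10\epsilon)\rfloor$. By Lem. 3 and Markov's inequality, more than $N$ jumps occur in $t$ steps with probability at most $1/10$.

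The number of executed moves is binomial with parameters $t$ and $1/2$. Since $t=o(B^2)$, it is within $B$ of $\lfloor t/2\rfloor$ with probability $1-o(1)$.

By (3), with probability at least $0.9-o(1)$, the displacement at time $t$ lies in
$$X=\Big\{\lfloor t/2\rfloor+Bz+v:\ z\in\bigcup_{n\le N}E_n,\ -B\le v\le(N+1)B\Big\}.$$
This set is small:
$$|X|/L\le(N+1)(N+3)\exp(-\sqrt k)=o(1).$$

Hence some initial state $s$ satisfies $P^t(s,U)\ge0.8$, where $U$ is the set of states whose position differs from that of $s$ by an element of $X$. Applying Lem. 3 to the belt states outside $U$ gives
$$\eta(U)\le1-(1-\epsilon)(1-|X|/L)^2=o(1).$$
Therefore $t_{\rm mix}(\pi)>t$. Finally,
$$t=(1+o(1))\,\frac{d^2}{8000\,\epsilon}\log\log\frac1\epsilon,$$
which proves the theorem. ∎
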